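# Tight Bounds for Affine-Invariant Private Mean Estimation, With and Without Subgaussian Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample mean has Mahalanobis error about $\sqrt{d/n}$ on every distribution that has a covariance. The differentially private estimator of Brown, Hopkins, and Smith (2023) approaches this on unrestricted subgaussian distributions. It needs about $K^2d/\varepsilon$ samples, where $K$ is the subgaussian parameter. We determine how far this can be improved.

For $\delta\le 1/(100n)$, we prove that any finite error bound requires $n\gtrsim K^2\big(d+\frac1\varepsilon\log\frac1{n\delta}\big)$. No such cost arises without privacy, or when the covariance is known. We also give a matching upper bound. Up to logarithmic factors, the sample complexity of error $\alpha$ is
$$\frac d{\alpha^2}+\frac{d\min\{K,1/\alpha\}}{\alpha\varepsilon}+K^2d+\frac{K^2}{\varepsilon}.$$

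The upper bound uses a polynomial-time estimator that makes no assumption on the tails. Given only a bound $\kappa$ on the range of the mean and covariance, it needs $\frac{d\log 1/\delta}{\alpha^2\varepsilon}$ samples times a power of $\log\log(n\kappa/\delta)$. For $\kappa\ge1/\delta\ge 100n^2$ this is optimal up to the doubly logarithmic factor. In particular, the product $d\log 1/\delta$, which can be avoided for Gaussians, is necessary here.

## 1 Introduction

We study how much private mean estimation in high dimensions must rely on the tails of the data. For $A\succ0$, write $\|v\|_A=\|A^{-1/2}v\|_2$.

**Problem 1 (Covariance-Aware Mean Estimation over a Class).** Let $\mathcal P$ be a class of distributions on $\mathbb R^d$ with invertible covariance. An estimator receives $n$ independent samples from an unknown $P\in\mathcal P$ with mean $\mu$ and covariance $\Sigma$. It is *$\alpha$-accurate on $\mathcal P$* if, for every such $P$, its output satisfies $\|\hat\mu-\mu\|_\Sigma\le\alpha$ with probability at least $0.9$.

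Without privacy, $O(d/\alpha^2)$ samples suffice for every class, because the sample mean $\bar x$ satisfies $\mathbb E\|\bar x-\mu\|_\Sigma^2=d/n$. We ask what remains of this under the following constraint.

**Definition 2 (Differential Privacy).** Random variables $X,Y$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged. Two data sets are *adjacent* if they differ in one row. An algorithm is *$(\varepsilon,\delta)$-DP* if its outputs on any two adjacent data sets are $(\varepsilon,\delta)$-indistinguishable.

Brown, Gaboardi, Smith, Ullman, and Zakynthinou (2021) showed that, for Gaussians, not knowing $\Sigma$ costs a private estimator almost nothing. Brown, Hopkins, and Smith (2023), henceforth "BHS", and Kuditipudi, Duchi, and Haque (2023) made this efficient for subgaussian data.

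Let $\mathcal S_K$ be the class of distributions with invertible covariance that satisfy $\|\langle x-\mu,v\rangle\|_{\psi_2}\le K\sqrt{v^T\Sigma v}$ for all $v$. It places no bounds on $\mu$ or $\Sigma$. The BHS estimator is $\alpha$-accurate on $\mathcal S_K$ with
$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{Kd}{\alpha\varepsilon}+\frac{K^2d}{\varepsilon}\Big).\tag{1}$$
The parameter $K$ is usually treated as a constant, but simple features make it large. One binary attribute of frequency $\eta\le1/2$ forces $K^2\gtrsim1/(\eta\log(1/\eta))$.

Our main lower bound shows that the product $K^2d$ is inherent.

**Theorem 3 (Informal, see Theorem 6).** *Let $\delta\le1/(100n)$, and let $\alpha$ be any finite number. Every $(\varepsilon,\delta)$-DP estimator that is $\alpha$-accurate on $\mathcal S_K$ uses*
$$n\gtrsim K^2\Big(d+\frac1\varepsilon\log\frac1{n\delta}\Big).$$

With known covariance, $\tilde O(d/(\alpha^2\varepsilon))$ samples suffice for every $K$ (Kamath, Singhal, and Ullman, 2020). So at constant $\alpha$ and $\varepsilon$, not knowing the covariance costs a factor of $\tilde\Theta(K^2)$, and BHS is optimal up to logarithms. For small $\varepsilon$, Equation (1) can be improved, and we find the correct rate.

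**Theorem 4 (Informal, see Theorem 20).** *For $\delta\le1/(100n)$, the sample complexity of Problem 1 on $\mathcal S_K$ under $(\varepsilon,\delta)$-DP is, up to factors polylogarithmic in $n/\delta$,*
$$n^\star=\frac d{\alpha^2}+\frac{d\min\{K,1/\alpha\}}{\alpha\varepsilon}+K^2d+\frac{K^2}\varepsilon.\tag{2}$$

At constant $\alpha$, the three quantities $K^2$, $d$, and $1/\varepsilon$ must be multiplied in pairs, but never all together. When all three equal $d$, Equation (1) gives $d^3$, and the truth is $d^2$.

The instances behind Theorem 3 span an enormous range of scales. Our third result shows that they have to. Let $\mathcal B_\kappa$ be the class of *all* distributions with $\|\mu\|_2^2\le\kappa$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

**Theorem 5 (Informal, see Theorem 7 and Corollary 12).** *There is an $(\varepsilon,\delta)$-DP estimator, running in time $\tilde O(nd^{\omega-1}\log\kappa)$, that is $\alpha$-accurate on $\mathcal B_\kappa$ when*
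$$n\gtrsim\frac{d\log1/\delta}{\alpha^2\varepsilon}\Big(\log\log\frac{n\kappa}\delta\Big)^5.$$
*Here $\omega$ is the matrix multiplication exponent. If $\kappa\ge1/\delta\ge100n^2$, then every $(\varepsilon,\delta)$-DP estimator that is $\alpha$-accurate on $\mathcal B_\kappa$ needs*
$$n\gtrsim\frac{d\,(\log1/\delta+\log^*\kappa)}{\alpha^2\varepsilon}.$$

Two gaps remain. The dependence on $\kappa$ in Theorem 5 lies between $\log^*\kappa$ and a power of $\log\log\kappa$. Also, when $K>1/\alpha$, the estimator of Theorem 4 has a preprocessing step that takes exponential time.

We next outline the proofs and then discuss earlier work.

### 1.1 Our Techniques

**Background: Noise Shaped by the Data.** BHS reweight the data so that no point has large leverage. They release the weighted mean plus Gaussian noise whose covariance is proportional to the weighted covariance. Their weights barely change between adjacent inputs, provided that few points are outliers. Subgaussianity is what guarantees that few points are outliers.

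**Hiding the Scale.** A private algorithm cannot locate an arbitrary distribution on a line to within a multiple of its width $s$. This follows from the hardness of the interior point problem.

To make such a distribution $K$-subgaussian, we add full-dimensional Gaussian noise to about a $1/K^2$ fraction of the samples. The noise has conditional standard deviation $s$ along the line, so it could reveal $s$. We shear it by a random linear function of the other $d-1$ coordinates, which turns $s$ into the residual noise level of a regression problem. Any $d-1$ noisy samples can be fit exactly, so they reveal nothing about $s$. Group privacy hides about $\frac1\varepsilon\log\frac1{n\delta}$ more.

**Jointly Private Weights.** For arbitrary data, one can bring all leverages below $\gamma$ by lowering the weights of $O(d/\gamma)$ points. These weights are not stable. If the points have rapidly growing magnitudes, deleting one can change the weights of others by an arbitrary factor.

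We use a weaker property: for each $i$, the weights of the points *other than* $i$ are differentially private with respect to point $i$. Given those weights, point $i$ contributes one term of small leverage, which the Gaussian noise hides.

To compute such weights, we solve a regularized version of the reweighting problem, add noise, double the regularization, and repeat. This takes about $\log\log\kappa$ rounds. The key step is Lemma 18. It shows that deleting a point changes the rescaled log-weights by $O(\gamma)$ in $\ell_\infty$ and by $O(1)$ in $\ell_1$. The $\ell_2$ sensitivity is therefore $O(\sqrt\gamma)$, with no dependence on $d$.

**A Very Crude Preconditioner.** The dependence on $\kappa$ is doubly logarithmic. For Theorem 4 it is therefore enough to learn the covariance within a factor of $\exp(\mathrm{poly}(n))$. We do this with $\tilde O(K^2(d+1/\varepsilon))$ samples, by multiplying a robust Cholesky factor by a random triangular matrix.

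### 1.2 Related Work

**Covariance-Aware Estimation.** Liu, Kong, and Oh (2022) treat subgaussian and hypercontractive distributions in exponential time. Kuditipudi et al. (2023) allow heavy tails under moment conditions. Anderson, Bakshi, Majid, and Tiegel (2025) give efficient robust estimators for Gaussians, and Ramsay (2026) treats elliptical models. Each of these assumes something about the shape of the distribution. The private center points of Beimel, Moran, Nissim, and Stemmer (2019) need only a finite grid, but they use a number of samples superlinear in $d$.

**Lower Bounds.** Fingerprinting gives the terms $d/(\alpha\varepsilon)$ for Gaussians and $d/(\alpha^2\varepsilon)$ for bounded covariance (Kamath, Li, Singhal, and Ullman, 2019; Kamath, Mouzakis, and Singhal, 2022; Narayanan, 2023). Section 2.2 is a routine interpolation between them.

The closest result to Theorem 3 is by Gaucher, Linder, Smith, Ullman, and Zakynthinou (2026). They show that finite Mahalanobis error for Gaussians requires $n\ge d-1$. The interior point lower bound, and the digit encoding that we use, are due to Bun, Nissim, Stemmer, and Vadhan (2015), who also prove a direct-sum bound for thresholds. Our Claim 10 follows the Ramsey argument of Alon, Livni, Malliaris, and Moran (2019).

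**Algorithmic Tools.** We build on the following ideas.

- Nonprivate reweighting to reduce leverage is due to Cohen, Lee, Musco, Musco, Peng, and Sidford (2015), and is related to Forster (2002).
- Our fixed-point map is a capped form of the Lewis weight iteration of Cohen and Peng (2015).
- Joint privacy was introduced by Kearns, Pai, Roth, and Ullman (2014).
- Geometrically increasing regularization appears in Allen-Zhu (2018) and Feldman, Koren, and Talwar (2020).
- The use of noise with extremely light tails follows Dagan and Kur (2022).
- Our preconditioner combines propose-test-release (Dwork and Lei, 2009) with the classical amenability of the triangular group (see Bondar and Milnes, 1981).

## 2 Main Lower Bounds and Analysis

Throughout the paper, $d\ge2$, $0<\varepsilon\le1$, and $0<\delta\le1/100$. Appendix A collects notation and standard facts.

**Theorem 6 (Main Lower Bound).** *Let $K\ge13$, $0<\alpha<\infty$, and $\delta\le1/(100n)$. Suppose an $(\varepsilon,\delta)$-DP estimator on $n$ samples is $\alpha$-accurate on $\mathcal S_K$. Then:*

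- $n\ge\frac{K^2}{324}\big(d-1+\frac1\varepsilon\log\frac1{10n\delta}\big)$.
- *If $\alpha\le1/9$, then also $n\gtrsim d\min\{K,1/\alpha\}/(\alpha\varepsilon)$.*

**Theorem 7.** *Let $\kappa\ge10^6$, $\alpha\le1/9$, and $\delta\le1/(100n)$. If an $(\varepsilon,\delta)$-DP estimator on $n$ samples is $\alpha$-accurate on $\mathcal B_\kappa$, then*
$$n\gtrsim\frac d{\alpha^2\varepsilon}\Big(\min\Big\{\log\kappa,\ \log\frac1{n\delta}\Big\}+\log^*\kappa\Big).$$

Both proofs use a one-dimensional problem.

**Definition 8 (Line Instance, Localizer).** A *line instance* is a triple $(Q,\xi,s)$ with $\xi\in[0,1]$ and $s\in(0,1]$, where $Q$ is a distribution on $[0,1]\cap[\xi-s,\xi+s]$. A *localizer of rate $p$* is an $(\varepsilon,\delta)$-DP algorithm that outputs a real number $\hat z$. It receives $n$ independent rows, each drawn from $Q$ with probability $p$ and equal to a blank symbol $\bot$ otherwise.

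**Lemma 9 (Localization Is Hard).** *Fix $n,\varepsilon,\delta$, a rate $p\in(0,1]$, $A\ge1$, and $\zeta\in(0,1)$. There is a random line instance on which every localizer of rate $p$ satisfies*
$$\Pr\big[|\hat z-\xi|\le As\big]\le5np\delta+\zeta.$$
*When $A=2$ and $\zeta=0.1$, the instance always has $\log^*(4/\mathrm{Var}\,Q)\le C_1\lceil3\varepsilon np\rceil$, for an absolute constant $C_1$.*

We prove the lemma in Section 2.4.

### 2.1 Hiding the Scale (First Part of Theorem 6)

Let $\mathcal A$ be the estimator, and set $\eta=81/K^2\le1/2$. Write points as $x=(x_{<d},x_d)\in\mathbb R^{d-1}\times\mathbb R$.

**The distributions.** For a line instance $(Q,\xi,s)$ and a vector $\beta\in\mathbb R^{d-1}$, let $P$ be the law of
$$x=(0,z)+B\cdot\big(g,\ \langle\beta,g\rangle+sh\big).\tag{3}$$
Here $z\sim Q$, $B\sim\mathrm{Bernoulli}(\eta)$, and $(g,h)\sim\mathcal N(0,I_d)$ are independent. The invertible affine map
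$$x\mapsto\big(x_{<d},\ (x_d-\langle\beta,x_{<d}\rangle-\xi)/s\big)$$
sends $x$ to $(0,(z-\xi)/s)+B\cdot(g,h)$, whose covariance is at least $\eta I$. By Fact A.2, $P\in\mathcal S_K$.

Under $P$, the block $x_{<d}$ has mean zero and covariance $\eta I$. The functional $x_d-\langle\beta,x_{<d}\rangle=z+Bsh$ has mean within $s$ of $\xi$ and variance at most $2s^2$. Hence $\|\hat\mu-\mu\|_\Sigma\le\alpha$ implies
$$\|\hat\mu_{<d}\|_2\le\alpha\qquad\text{and}\qquad|\hat\mu_d-\langle\beta,\hat\mu_{<d}\rangle-\xi|\le(1+2\alpha)s.\tag{4}$$

**Absorbing the residuals.** Draw $x_1,\dots,x_n$ as in (3). Consider the first $\min\{d-1,\sum_iB_i\}$ indices with $B_i=1$. Let $\Delta$ be the minimum-norm vector with $\langle\Delta,g_i\rangle=h_i$ for these indices. It exists almost surely, and its law depends only on $n,d,\eta$. Choose $\Gamma$ with $\Pr[\|\Delta\|_2>\Gamma]\le0.05$, and put $A=1+2\alpha+\Gamma\alpha$.

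Fix $\zeta\in(0,1)$. Draw the line instance from Lemma 9 with these $A,\zeta$ and with $p=1$. Draw $\beta\sim\mathcal N(0,\tau^2I)$ independently. Define
$$\tilde\beta=\beta+s\Delta,\qquad\tilde x_i=(0,z_i)+B_i\cdot\big(g_i,\langle\tilde\beta,g_i\rangle\big).$$
Let $E$ be the set of outputs $\hat\mu$ with $|\hat\mu_d-\langle\tilde\beta,\hat\mu_{<d}\rangle-\xi|\le As$. Let $F$ be the event $\sum_iB_i\le4\eta n$. By (4), an accurate output lies in $E$ whenever $\|\Delta\|_2\le\Gamma$. Using Markov's inequality for $F$,
$$\Pr[F\text{ and }\mathcal A(x)\in E]\ge0.9-0.25-0.05=0.6.$$

On $F$, the data sets $x$ and $\tilde x$ differ in at most $k=\max\{0,\,4\eta n-(d-1)\}$ rows. Group privacy (Fact A.3) gives
$$\Pr[\mathcal A(\tilde x)\in E]\ge0.6e^{-\varepsilon k}-n\delta.\tag{5}$$

**The localizer.** Condition on everything except $\beta$. Then $\tilde\beta\sim\mathcal N(s\Delta,\tau^2I)$, which is within total variation distance $\min\{1,\|\Delta\|_2/\tau\}$ of $\mathcal N(0,\tau^2I)$. So replacing $\tilde\beta$ by an independent draw from $\mathcal N(0,\tau^2I)$ changes the left side of (5) by $o(1)$ as $\tau\to\infty$.

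After this replacement, $\tilde x_i$ is $(0,z_i)$ plus a shift that is independent of the line instance and of the $z_j$. An algorithm that receives $z_1,\dots,z_n$ can draw the shifts itself, compute $\hat\mu=\mathcal A(\tilde x)$, and output $\hat\mu_d-\langle\tilde\beta,\hat\mu_{<d}\rangle$. This is a localizer of rate 1. Lemma 9 therefore gives
$$0.6e^{-\varepsilon k}-n\delta-o(1)\le5n\delta+\zeta.$$
Let $\tau\to\infty$ and then $\zeta\to0$. We obtain $k\ge\frac1\varepsilon\log\frac1{10n\delta}>0$. Thus $4\eta n\ge d-1+\frac1\varepsilon\log\frac1{10n\delta}$. ∎

### 2.2 Dependence on the Accuracy (Second Part of Theorem 6)

Set $\eta=\max\{81/K^2,4\alpha^2\}\le1/2$ and $r=2\alpha/\sqrt\eta\le1$. For $\vartheta\in\mathbb R^{d-1}$, consider $x=B\cdot(1,\vartheta+g)$, where $B\sim\mathrm{Bernoulli}(\eta)$ and $g\sim\mathcal N(0,I)$ are independent. This is an invertible linear image of $B\cdot(1,g)$, so its law lies in $\mathcal S_K$ by Fact A.2.

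The covariance of $x$ is at most its second moment matrix. Write the estimate as $\hat\mu=\eta(a,b)$ and set $\hat\vartheta=b/a$. By Fact A.1, $\|\hat\vartheta-\vartheta\|_2\le r$ with probability at least $0.9$.

Let $\phi$ be the projection onto the ball of radius $r$. Its divergence is nonnegative, and equals $d-1$ inside the ball. Draw $\vartheta\sim\mathcal N(0,\tau^2I)$. Given the data, $\vartheta$ is Gaussian, and the gradient of its log-density is $\sum_iB_ig_i-\vartheta/\tau^2$. Integration by parts gives
$$0.9(d-1)\le\mathbb E\,(\mathrm{div}\,\phi)(\hat\vartheta-\vartheta)\le\sum_i\mathbb E\big[B_i\langle\phi(\hat\vartheta-\vartheta),g_i\rangle\big]+\frac{r\sqrt d}\tau.$$

Condition on $B_i=1$. Let $X=\langle\phi(\hat\vartheta-\vartheta),g_i\rangle$, and let $X'$ be the same quantity when row $i$ of the input is replaced by zero. Both are bounded in absolute value by $r\|g_i\|_2$. Applying privacy to the positive and negative parts gives
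$$\mathbb EX\le\mathbb EX'+2\varepsilon\,\mathbb E|X'|+2\delta r\sqrt d.$$
In $X'$, the estimate is independent of $g_i$. So $\mathbb EX'=0$ and $\mathbb E|X'|\le r$. Letting $\tau\to\infty$,
$$0.9(d-1)\le2\eta nr\varepsilon+2\eta nr\delta\sqrt d\le2\eta nr\varepsilon+\sqrt d/100.$$
Hence $n\gtrsim d/(\alpha\sqrt\eta\,\varepsilon)$, as claimed. ∎

### 2.3 Many Lines at Once (Proof of Theorem 7)

Let $k=\lfloor d/2\rfloor$, $\eta=40\alpha^2\le1/2$, and $p=\eta/k$. Take any random line instance that always has $\mathrm{Var}\,Q\ge4/\kappa$. We show that some localizer of rate $p$ satisfies
$$\Pr\big[|\hat z-\xi|\le2s\big]\ge0.8.\tag{6}$$

Draw $k$ independent copies $(Q_j,\xi_j,s_j)$, and let $\mu_j,\sigma_j^2$ be the mean and variance of $Q_j$. Split $\mathbb R^{2k}$ into $k$ blocks of two coordinates. A sample from $P$ is zero with probability $1-\eta$. Otherwise it equals $(1,z)/\sqrt p$ on a uniformly random block $j$, with $z\sim Q_j$, and is zero on the other blocks. If $d$ is odd, we append an independent random sign and ignore that coordinate of the estimate.

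The mean $\mu$ has blocks $\sqrt p\,(1,\mu_j)$. The second moment matrix $M$ is block diagonal, with blocks $M_j=\mathbb E_{z\sim Q_j}(1,z)(1,z)^T$. Each $M_j$ has trace at most 2 and determinant $\sigma_j^2$, so its eigenvalues lie in $[\sigma_j^2/2,2]$. Also $\|\mu\|_M^2=\eta$, so $M/2\preceq\Sigma\preceq M$. It follows that $P\in\mathcal B_\kappa$.

Write block $j$ of $\hat\mu$ as $\sqrt p\,(a_j,b_j)$. If $\|\hat\mu-\mu\|_\Sigma\le\alpha$, then
$$\frac1k\sum_j\|(a_j,b_j)-(1,\mu_j)\|_{M_j}^2\le\frac{\alpha^2}\eta=\frac1{40}.$$
At least 90% of the terms are then at most $1/4$. For these $j$, Fact A.1 gives $|b_j/a_j-\mu_j|\le\sigma_j\le s_j$, and so $|b_j/a_j-\xi_j|\le2s_j$. Hence some fixed $j$ satisfies this with probability at least $0.81$.

The localizer places its own instance in block $j$ and draws the other $k-1$ instances itself. It replaces each $\bot$ by a sample from $P$ conditioned on not using block $j$, runs the estimator, and outputs $b_j/a_j$. This proves (6). We apply it to two instances.

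**A packing instance.** Let $N=\lfloor\sqrt{\kappa/1200}\rfloor\ge28$ and $s=1/(5N)$. Let $\xi$ be uniform on $\{1/N,2/N,\dots,1\}$, and let $Q$ be uniform on $[\xi-s,\xi]$. Then $\mathrm{Var}\,Q=1/(300N^2)\ge4/\kappa$.

The $N$ intervals $[\xi-2s,\xi+2s]$ are disjoint. Comparing with the all-blank input by Claim A.6 gives
$$0.8\le e^{2\varepsilon np}(1/N+n\delta).$$
Thus $\varepsilon np\gtrsim\min\{\log\kappa,\log\frac1{n\delta}\}\ge1$.

**The instance of Lemma 9.** Take $A=2$ and $\zeta=0.1$. If $\log^*\kappa>C_1\lceil3\varepsilon np\rceil$, then $\mathrm{Var}\,Q\ge4/\kappa$. Now (6) gives $0.8\le5n\delta+0.1$, which is false. Since $\varepsilon np\gtrsim1$, we conclude that $\varepsilon np\gtrsim\log^*\kappa$.

Substituting $p=40\alpha^2/k$ into the two bounds finishes the proof. ∎

In the packing instance, every sample satisfies $\|x-\mu\|_\Sigma^2=O(d/\alpha^2)$. So at constant $\alpha$, a bound of $O(d)$ on squared Mahalanobis norms is not enough to remove the term $d\log(1/\delta)/\varepsilon$ of BHS.

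### 2.4 Localization Is Hard (Proof of Lemma 9)

We need a form of the interior point lower bound that also excludes small success probabilities.

**Claim 10.** *For all $m\in\mathbb N$, $\delta_0\ge0$, and $\zeta\in(0,1)$, there are $N\in\mathbb N$ and a distribution $\pi$ on $[N]^m$ with the following property. Every $(1,\delta_0)$-DP algorithm $\mathcal M:[N]^m\to[N]$ satisfies*
$$\Pr_{u\sim\pi}[\min u\le\mathcal M(u)\le\max u]\le m\delta_0+\zeta.$$
*For constant $\zeta$, we have $\log^*N=O(m)$.*

*Proof.* The private algorithms form a compact convex set, and the success probability is linear in the algorithm. By the minimax theorem, it suffices to find one bad input for each $\mathcal M$. We give sets to $\mathcal M$ in increasing order.

Let $T=\lceil5m/\zeta\rceil$. Color each set $v=\{v_0<\dots<v_m\}$ by the $m+1$ numbers $\Pr[\mathcal M(v\setminus\{v_j\})\le v_j]$, each rounded down to a multiple of $1/T$. Fact A.5 gives $N$ of the stated size for which there is a homogeneous set $H$ of size $m+2T$.

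Let $(p_0,\dots,p_m)$ be its color. If $u\subset H$ has size $m$, and $z\in H\setminus u$ exceeds exactly $j$ elements of $u$, then
$$p_j\le\Pr[\mathcal M(u)\le z]\le p_j+1/T.$$

Fix $j\in[m]$. Set aside the $j-1$ smallest and the $m-j$ largest elements of $H$. Name the remaining elements $z_0<c_1<z_1<\dots<c_T<z_T$. Let $u^l$ consist of $c_l$ and the elements set aside. These $T$ inputs are pairwise adjacent.

The interval $(z_{l-1},z_l]$ has probability at least $p_j-p_{j-1}-1/T$ under $\mathcal M(u^l)$. For some $l$, it has probability at most $1/T$ under $\mathcal M(u^1)$. So $p_j-p_{j-1}\le(1+e)/T+\delta_0$.

Finally, take any $u\subset H$ of size $m$ that avoids $\min H$ and $\max H$. The success probability on $u$ is at most $p_m-p_0+1/T\le m\delta_0+5m/T$. ∎

*Proof of Lemma 9.* Let $m=\lceil3\varepsilon np\rceil$ and $J=\lceil4A/\zeta\rceil$. Take $N,\pi$ from Claim 10, with $\delta_0=5np\delta/m$ and with $\zeta/2$ in place of $\zeta$.

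Draw $u\sim\pi$, and draw $\xi$ uniformly from $[0,1)$. Let $I_j$ be the interval of the form $[lJ^{-j},(l+1)J^{-j})$, $l\in\mathbb Z$, that contains $\xi$. Define
$$Q=\frac1m\sum_{i=1}^m\mathrm{Uniform}(I_{u_i}),\qquad s=J^{-\min u}.$$
This is a line instance with $\mathrm{Var}\,Q\ge J^{-2N}/12$, which gives the bound on $\log^*$.

Given a localizer, define $\mathcal M(u)$ as follows. Draw $\xi$, run the localizer on samples from the resulting instance, and output the largest $j\in[N]$ with $|\hat z-\xi|\le AJ^{-j}$. Output 1 if there is none. Changing one entry of $u$ changes a mixture component of weight $p/m$. By Claim A.6, $\mathcal M$ is $(1,\delta_0)$-DP.

If $|\hat z-\xi|\le As$, then $\mathcal M(u)\ge\min u$. On the other hand, given $u$ and $I_{\max u}$, the point $\xi$ is uniform in $I_{\max u}$ and independent of $\hat z$. So $\mathcal M(u)>\max u$ has probability at most $2A/J\le\zeta/2$. By Claim 10, $\Pr[|\hat z-\xi|\le As]\le m\delta_0+\zeta$. ∎

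## 3 Private Mean Estimation Without Tail Assumptions

We work with vectors $y\in\mathbb R^D$ and measure error relative to their uncentered second moment. Taking $y=(1,x)$ recovers Problem 1.

**Theorem 11.** *Let $\kappa\ge2$ and $\alpha\le1$. Algorithm 1 has the following properties.*

- *It is $(\varepsilon,\delta)$-DP.*
- *Suppose the rows are i.i.d. with mean $\nu$ and second moment $M=\mathbb E\,yy^T$, where $I\preceq M\preceq\kappa I$. If*
$$n\gtrsim\frac{D\log1/\delta}{\alpha^2\varepsilon}\Big(\log\log\frac{n\kappa}\delta\Big)^5,$$
*then $\|\hat\nu-\nu\|_M\le\alpha$ with probability at least $0.95$.*
- *For $n\ge D$, it uses $\tilde O(nD^{\omega-1}\log\kappa)$ operations on real numbers.*

**Corollary 12.** *The upper bound of Theorem 5 holds for all $\kappa\ge2$ and $\alpha\le1$.*

*Proof.* Let $P\in\mathcal B_\kappa$. By the factorization in Fact A.1, the second moment of $y=2\kappa\cdot(1,x)$ lies between $I$ and $16\kappa^4I$. Apply Theorem 11 with accuracy $\alpha/2$. Divide the last $d$ coordinates of $\hat\nu$ by the first, and use Fact A.1. ∎

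For weights $w\in[0,1]^m$, let $M_w=I+\sum_iw_iy_iy_i^T$. The *leverage* of point $i$ under $w$ is $w_i\|y_i\|_{M_w}^2$. Below, $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Private Mean Estimation**
>
> 1. Set $m=\lfloor\varepsilon n/2\rfloor$, and return $0$ if $m=0$. Set
> $$b=\log(100m^2D\kappa),\qquad R=\lceil\log_24b\rceil,\qquad Z=\log\big(2\log(40mR/\delta)\big),$$
> $$\sigma=\frac1{16RZ},\qquad\gamma=\frac{\sigma^2}{C_0R\log(4/\delta)}.$$
> 2. Sample $m$ rows $y_1,\dots,y_m$ without replacement. Replace each $y_i$ with $\|y_i\|_2^2>\gamma e^b$ by zero.
> 3. Compute $w\gets\texttt{JointWeights}(y)$ using Algorithm 2.
> 4. Return $\hat\nu=\frac1m\big(\sum_iw_iy_i+g\big)$, where $g\sim\mathcal N(0,M_w)$.

The analysis rests on two lemmas, proved in Section 4. They concern data sets of $m$ rows with $\|y_i\|_2^2\le\gamma e^b$ for all $i$.

**Lemma 13 (The Weights Are Good).** *With probability at least $1-\delta/4$, all leverages under $w$ are at most $e^3\gamma$, and at most $eD/\gamma$ weights differ from 1.*

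**Lemma 14 (The Weights Are Jointly Private).** *Let $y,y'$ differ only in row $i$. There is a statistic $V$ of the run of* $\texttt{JointWeights}$*, called the view, that determines the output: $w(V)$ on input $y$ and $w'(V)$ on input $y'$. The view has density $f$ on input $y$ and density $f'$ on input $y'$. With probability at least $1-\delta/2$ over $V\sim f$:*

1. *$f(V)\le e^{1/2}f'(V)$;*
2. *$w_j(V)=w'_j(V)$ for all $j\ne i$;*
3. *all leverages of $y$ under $w(V)$, and of $y'$ under $w'(V)$, are at most $e^3\gamma$.*

### 3.1 Privacy Analysis

Gaussian noise hides one point of small leverage. We prove the following claim in Appendix B.

**Claim 15.** *There is an absolute constant $c_0>0$ with the following property. Let $A\succ0$, $c\in[0,1]$, and $\|u\|_{A+uu^T}^2\le c_0/\log(1/\delta)$. Then $\mathcal N(cu,A+uu^T)$ and $\mathcal N(0,A)$ are $(1/4,\delta/6)$-indistinguishable.*

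Fix subsamples that differ in row $i$, and let $y,y'$ be their truncations. Let $\mathcal G$ be the set of views satisfying the three conclusions of Lemma 14. Let $G_V$ and $G'_V$ be the laws of $m\hat\nu$ given the view $V$ on the two inputs.

For $V\in\mathcal G$, apply Claim 15 with $u=\sqrt{w_i}\,y_i$ and $c=\sqrt{w_i}$, and likewise for $y'$. Both $G_V$ and $G'_V$ are $(1/4,\delta/6)$-indistinguishable from the same distribution,
$$\mathcal N\Big(\sum_{j\ne i}w_jy_j,\ I+\sum_{j\ne i}w_jy_jy_j^T\Big).$$
They are therefore $(1/2,\delta/2)$-indistinguishable from each other. For any event $E$,
$$\int f\,G_V(E)\le\frac\delta2+\int_{\mathcal G}f\cdot\Big(e^{1/2}G'_V(E)+\frac\delta2\Big)\le\delta+e\int f'\,G'_V(E).$$
So the computation on the subsample is $(1,\delta)$-DP. Since $m\le\varepsilon n/2$, Fact A.4 shows that Algorithm 1 is $(\varepsilon,\delta)$-DP. ∎

### 3.2 Accuracy Analysis

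We have $1/\gamma=O(R^3Z^2\log1/\delta)$, and both $R$ and $Z$ are $O(\log\log(n\kappa/\delta))$. The hypothesis on $n$ thus gives $\gamma m\ge CD/\alpha^2$ for a constant $C$ as large as we wish.

In particular, $\gamma e^b\ge100mD\kappa$. By Markov's inequality, no row is truncated with probability at least $0.99$. Assume this, and assume the conclusion of Lemma 13.

Let $k=eD/\gamma$, $\tau=\frac12\sqrt{m/k}$, and $\tilde y_i=M^{-1/2}y_i$. Since $0\le1-w_i\le1$ and $\sum_i(1-w_i)\le k$,
$$m\|\hat\nu-\nu\|_M\le\Big\|\sum_i(y_i-\nu)\Big\|_M+\|g\|_M+k\tau+\sup_{\|v\|_2=1}\sum_i\big(\langle v,\tilde y_i\rangle-\tau\big)_+.$$
We bound the unconditional expectation of the right side, with $y_i$ denoting the rows before truncation.

The first term has expectation at most $\sqrt{mD}$. For the second, $\mathbb E\|g\|_M^2=\mathbb E\,\mathrm{tr}(M^{-1}M_w)\le D+mD$. For the supremum, use $(z-\tau)_+\le z^2/(4\tau)$ and Fact A.7. Its expectation is at most $m/(4\tau)+2\sqrt{mD}$.

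The total is $O(\sqrt{mk})$. By Markov's inequality, with overall probability at least $0.95$,
$$\|\hat\nu-\nu\|_M\lesssim\sqrt{D/(\gamma m)}.$$
This is at most $\alpha$ when $C$ is large enough. ∎

### 3.3 Running Time

Algorithm 2 applies a map $\Phi$ a total of $O(2^R\log(bm/\gamma))=O(b\log(bm/\gamma))$ times. Each application forms a weighted second moment matrix, inverts it, and multiplies the data by the inverse. This takes $\tilde O(nD^{\omega-1})$ operations. The other steps cost no more. This completes the proof of Theorem 11. ∎

## 4 Jointly Private Weights

We work with log-weights $t\in(-\infty,0]^m$. Write
$$M(t)=I+\sum_je^{t_j}y_jy_j^T,\qquad q_i(t)=\|y_i\|_{M(t)}^2,\qquad\ell_i(t)=e^{t_i}q_i(t).$$
The leverages $\ell_i(t)$ satisfy
$$\sum_i\ell_i(t)=D-\mathrm{tr}\,M(t)^{-1}.\tag{7}$$
For $a\in\mathbb R^m$ and $\theta\in(0,1]$, define
$$\Phi_{a,\theta}(t)_i=\min\Big\{0,\ \frac{a_i-\log(q_i(t)/\gamma)}{1+\theta}\Big\},$$
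with value 0 when $y_i=0$.

> **Algorithm 2: $\texttt{JointWeights}(y)$**
>
> 1. Set $a^0=0\in\mathbb R^m$, and $\theta_r=2^{r-R}$ for $r=0,\dots,R$.
> 2. For $r=0,\dots,R-1$:
>    - Obtain $\tilde t^r$ by applying $\Phi_{a^r,\theta_r}$ to the zero vector $\big\lceil\frac2{\theta_r}\log\frac{2bm}\gamma\big\rceil$ times.
>    - Draw $z^r\in\mathbb R^m$ with independent coordinates of density proportional to $e^{-\cosh z}$.
>    - Set $a^{r+1}=a^r+\theta_r\tilde t^r+\sigma z^r$.
> 3. Return $w_i=\min\{1,e^{a_i^R+1}\}$ for $i\in[m]$.

### 4.1 Families of Fixed Points

**Lemma 16.** *The map $\Phi_{a,\theta}$ is monotone and is a $\frac1{1+\theta}$-contraction in $\ell_\infty$. Its unique fixed point $t(a,\theta)$ has these properties.*

1. *A vector $t\le0$ equals $t(a,\theta)$ if and only if, with $h=a-\theta t$, we have $\ell_i(t)\le\gamma e^{h_i}$ for all $i$, with equality whenever $t_i<0$.*
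2. *$\theta\|t(a,\theta)-t(a',\theta)\|_\infty\le\|a-a'\|_\infty$.*

*Proof.* Increasing $t$ increases $M(t)$ and decreases each $q_i$, so $\Phi$ is monotone. If $\|t-t'\|_\infty\le\Delta$, then $e^{-\Delta}M(t)\preceq M(t')\preceq e^\Delta M(t)$. So each $\log q_i$ moves by at most $\Delta$, which gives the contraction.

Item 1 rearranges the equation $t=\Phi_{a,\theta}(t)$. For item 2, the distance $\Delta$ between the two fixed points satisfies $\Delta\le(\|a-a'\|_\infty+\Delta)/(1+\theta)$. ∎

Call $(a,\theta)$ *balanced* for $y$ if $h=a-\theta\,t(a,\theta)$ satisfies $\|h\|_\infty\le1$. In that case all leverages at the fixed point $t$ are at most $e\gamma$, and those with $t_i<0$ are at least $\gamma/e$. Since $q_i\le\gamma e^b$, we also get $\|t\|_\infty\le b+1\le2b$.

Write $t^r=t(a^r,\theta_r)$. The contraction and the inequality $1+\theta\ge e^{\theta/2}$ give
$$\|\tilde t^r-t^r\|_\infty\le\gamma/m\quad\text{whenever }(a^r,\theta_r)\text{ is balanced}.\tag{8}$$

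Call $\|a^{r+1}-a^r-\theta_rt^r\|_\infty$ the *step error* of round $r$.

**Lemma 17.** *Let $r\le R$, and let $a^0=0,a^1,\dots,a^r$ be any sequence whose step errors are at most $1/(4R)$. Then $(a^r,\theta_r)$ is balanced.*

*Proof.* Let $h^j=a^j-\theta_jt^j$. From $q_i\le\gamma e^b$ we get $\|t^0\|_\infty\le b$. So $\|h^0\|_\infty\le2^{-R}b\le1/4$.

Replacing $(a^j,\theta_j)$ by $(a^j+\theta_jt^j,\,2\theta_j)$ leaves $a-\theta t^j$ unchanged. By Lemma 16(1), it leaves the fixed point unchanged too. By Lemma 16(2), $\theta_{j+1}\|t^{j+1}-t^j\|_\infty$ is therefore at most the step error. Hence $\|h^{j+1}-h^j\|_\infty$ is at most twice the step error. Summing over $j$ gives $\|h^r\|_\infty\le3/4$. ∎

The next lemma shows that the effect of one point is spread thinly over the others.

**Lemma 18.** *Let $(a,\theta)$ be balanced for $y$, with fixed point $t$. Delete row $i$ of $y$ and entry $i$ of $a$, and let $s$ be the fixed point of the smaller problem. Then $v=\theta(t_{-i}-s)$ satisfies*
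$$0\le v_j\le6\gamma\quad\text{for all }j\ne i,\qquad\sum_{j\ne i}v_j\le e^2.$$

*Proof.* Mark objects of the smaller problem with a superscript minus. Since $e^{t_i}y_iy_i^T\preceq\ell_i(t)M(t)$,
$$(1-\ell_i(t))M(t)\preceq M^-(t_{-i})\preceq M(t).$$
As $\ell_i(t)\le e\gamma\le1/2$, we have $-\log(1-\ell_i(t))\le6\gamma$. So, coordinatewise,
$$t_{-i}-\frac{6\gamma}{1+\theta}\le\Phi^-(t_{-i})\le t_{-i}.$$
By monotonicity, the iterates of $\Phi^-$ started at $t_{-i}$ decrease to $s$. By contraction, they travel at most $6\gamma/\theta$ in $\ell_\infty$. This proves the first statement, and it shows that $M^-(s)\preceq M(t)$.

For the second statement, we claim that $\ell_j^-(s)-\ell_j(t)\ge\gamma v_j/e$ for each $j\ne i$.

- If $s_j=0$, then $t_j=0$ and $v_j=0$. The claim follows from $M^-(s)\preceq M(t)$.
- If $s_j<0$, then Lemma 16(1) gives $\ell_j^-(s)=\gamma e^{h_j+v_j}$ and $\ell_j(t)\le\gamma e^{h_j}$. The difference is at least $\gamma e^{h_j}v_j\ge\gamma v_j/e$.

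By (7) and $M^-(s)\preceq M(t)$, we have $\sum_{j\ne i}\ell_j^-(s)\le\sum_j\ell_j(t)$. Summing the claim over $j\ne i$ gives $(\gamma/e)\sum_jv_j\le\ell_i(t)\le e\gamma$. ∎

### 4.2 The Weights Are Good (Proof of Lemma 13)

We use two properties of the noise, proved in Appendix B.

**Claim 19.** *Let $z$ have density proportional to $e^{-\cosh z}$.*

1. *For $u\ge0$, $\Pr[|z|>u]\le10\exp(-e^u/2)$.*
2. *If $\lambda\ge1$ and $\lambda|u|\le1/4$, then $\mathbb E\exp\big(\lambda(\cosh(z+u)-\cosh z)\big)\le e^{3\lambda^2u^2}$.*

Let $F$ be the event that all $mR$ noise values lie in $[-Z,Z]$. By Claim 19(1), $\Pr[F]\ge1-\delta/4$. Assume $F$.

If round $r$ starts balanced, then (8) bounds its step error by $\gamma+1/(16R)\le1/(4R)$. By Lemma 17 and induction, $(a^R,1)$ is balanced.

It remains to show that this alone implies both conclusions. Let $t=t^R$. Balance gives $\|a^R-t\|_\infty\le1$, so
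$$e^{t_i}\le w_i\le e^2e^{t_i}.$$
Hence $M_w\succeq M(t)$, and the leverage of point $i$ under $w$ is at most $e^2\ell_i(t)\le e^3\gamma$. If $w_i<1$, then $t_i<0$ and so $\ell_i(t)\ge\gamma/e$. By (7), there are at most $eD/\gamma$ such indices. ∎

### 4.3 The Weights Are Jointly Private (Proof of Lemma 14)

Define the view as
$$V=\big(z_i^0,\dots,z_i^{R-1};\ a_{-i}^1,\dots,a_{-i}^R\big).$$
On either input, $V$ determines the whole run, because $a_i^{r+1}$ can be computed from $a^r$ and $z_i^r$. Mark the run on $y'$ with primes. Two runs with the same view agree on $a^r_{-i}$ for all $r$. This gives conclusion 2.

Let $u^r=\theta_r(\tilde t^r-\tilde t'^r)_{-i}/\sigma$. If the run on $y$ uses noise $z_j^r$ for some $j\ne i$, then the run on $y'$ with the same view uses $z_j^r+u_j^r$. Therefore
$$\log\frac{f(V)}{f'(V)}=\sum_{r=0}^{R-1}\sum_{j\ne i}\big(\cosh(z_j^r+u_j^r)-\cosh z_j^r\big).\tag{9}$$

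**Both runs stay balanced.** Assume the event $F$ for the run on $y$. We show by induction that both runs have step errors at most $1/(4R)$.

Suppose this holds before round $r$. By Lemma 17, both runs start round $r$ balanced. After deleting index $i$, their fixed-point problems are identical. Applying Lemma 18 to each gives
$$\theta_r\|(t^r-t'^r)_{-i}\|_\infty\le6\gamma,\qquad\theta_r\|(t^r-t'^r)_{-i}\|_1\le2e^2.$$
By (8), the step error on $y$ is at most $\gamma+1/(16R)$. The same bound holds for coordinate $i$ on $y'$. On the other coordinates, the error on $y'$ is larger by at most $6\gamma$. All of these are at most $1/(4R)$, which completes the induction.

So both runs end balanced, and Section 4.2 gives conclusion 3. Using (8) again, on $F$ we have $\|u^r\|_\infty\le8\gamma/\sigma$ and $\|u^r\|_1\le16/\sigma$. Hence
$$\|u^r\|_\infty\le8\gamma/\sigma\qquad\text{and}\qquad\|u^r\|_2^2\le128\gamma/\sigma^2.\tag{10}$$

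**The privacy loss is small.** Let $\bar u^r=u^r$ when (10) holds, and let $\bar u^r=0$ otherwise. Let $\mathcal L$ be the sum in (9) with $\bar u$ in place of $u$.

The vector $\bar u^r$ depends only on the noise of earlier rounds. Take $\lambda=4\log(4/\delta)$, so that $\lambda\|\bar u^r\|_\infty\le1/4$. Applying Claim 19(2) one round at a time gives
$$\mathbb Ee^{\lambda\mathcal L}\le\exp(384R\lambda^2\gamma/\sigma^2)\le e^{\lambda/4},$$
provided $C_0\ge6144$. Thus $\Pr[\mathcal L>1/2]\le e^{-\lambda/4}=\delta/4$.

On $F$, the quantity $\mathcal L$ equals (9). So all three conclusions hold with probability at least $1-\delta/2$. ∎

## 5 Optimal Estimation for Unrestricted Subgaussian Distributions

**Theorem 20.** *Let $K\ge13$ and $\alpha\le1/9$, and let $n^\star$ be as in (2).*

- *If $\delta\le1/(100n)$, every $(\varepsilon,\delta)$-DP estimator that is $\alpha$-accurate on $\mathcal S_K$ has $n\gtrsim n^\star$.*
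- *Some $(\varepsilon,\delta)$-DP estimator is $\alpha$-accurate on $\mathcal S_K$ whenever*
$$n\gtrsim K^2\log K\cdot\Big(d\log d+\frac{\log1/\delta}\varepsilon\Big)+\frac{d\log1/\delta}{\alpha^2\varepsilon}\log^5n.$$
- *For every $\delta$, some $(\varepsilon,\delta)$-DP estimator is $\alpha$-accurate on $\mathcal S_K$ with $n\le n^\star\,\mathrm{polylog}(n^\star/\delta)$.*

In this section, $D=d+1$, $y_i=(1,x_i)$, and $M=\mathbb E\,yy^T$. We need a lemma and a claim. They are proved in Section 5.2 and Appendix B, respectively.

**Lemma 21 (Crude Preconditioner).** *Let $n\gtrsim K^2\log K\cdot(d\log d+\varepsilon^{-1}\log1/\delta)$. There are a data-independent number $\kappa_1\le\exp(n^{O(1)})$ and an $(\varepsilon,\delta)$-DP algorithm with the following property. On $n$ samples from any $P\in\mathcal S_K$, with probability at least $0.97$, it outputs an invertible matrix $W$ such that*
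$$\kappa_1^{-1}I\preceq W^{-1}MW^{-T}\preceq\kappa_1I.$$

**Claim 22.** *Let $y_1,\dots,y_n\in\mathbb R^D$ be i.i.d., with $\mathbb E\,yy^T=I$ and $\|\langle y,v\rangle\|_{\psi_2}\le3K$ for all unit $v$. Let $T_K=9K^2\log(36K^2)$, and let $n\gtrsim T_KD\log2D$. Then with probability at least $0.99$, every $S\subseteq[n]$ with $|S|\ge n-n/(10T_K)$ satisfies*
$$\frac n{10}\,I\preceq\sum_{i\in S}y_iy_i^T\preceq200nD\cdot I.$$

### 5.1 Proof of Theorem 20

The lower bound combines Theorem 6 with the nonprivate bound $n\gtrsim d/\alpha^2$ for Gaussians.

For the second item, run the algorithm of Lemma 21 on half of the data. On the other half, run Algorithm 1 on the vectors $\sqrt{\kappa_1}\,W^{-1}y_i$, with $\kappa=\kappa_1^2$ and accuracy $\alpha/2$. Undo the linear map, and divide by the first coordinate as in Fact A.1. Each row is used in only one stage, so the combination is $(\varepsilon,\delta)$-DP. Since $\log\log(n\kappa/\delta)=O(\log n)$, Theorem 11 applies. The success probability is at least $0.92$.

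The second item implies the third when $K>1/\alpha$. When $K\le1/\alpha$, we use the following result, which combines the privacy theorem of BHS with their observation on well-concentrated inputs. Let $\Sigma_x$ be the empirical second moment of the vectors $(x_i-x_{i+\lfloor n/2\rfloor})/\sqrt2$ for $i\le n/2$.

> For $\lambda_0\ge10$, $\varepsilon<1$, and $\delta\le\varepsilon/10$, there is an $(\varepsilon,\delta)$-DP algorithm with the following property. Suppose $n\gtrsim\lambda_0\log(1/\delta)/\varepsilon$, $\Sigma_x$ is invertible, and $\|x_i-x_j\|_{\Sigma_x}^2\le2\lambda_0$ for all $i,j$. Then the output is drawn from $\mathcal N(\bar x,c^2\Sigma_x)$, where $c^2\lesssim\lambda_0\log(1/\delta)/(\varepsilon n)^2$.

We may shrink $\varepsilon$ and $\delta$ to meet these conditions, at a logarithmic cost. Claim 22, applied to the whitened differences, gives $\Sigma_x\succeq\Sigma/10$. With Fact A.8, this shows that some $\lambda_0=O(K^2(d+\log n))$ works with probability at least $0.98$.

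We have $\mathbb E\|\bar x-\mu\|_\Sigma^2=d/n$ and $\mathbb E\,\mathrm{tr}(\Sigma^{-1}\Sigma_x)=d$. By Markov's inequality, the error is $O(\sqrt{d/n}+c\sqrt d)$ with probability at least $0.9$. This gives (1). For $K\le1/\alpha$, the last term of (1) is at most the middle term, so (1) is $\tilde O(n^\star)$. ∎

### 5.2 The Preconditioner (Proof of Lemma 21)

We construct a $(2\varepsilon,6\delta)$-DP algorithm. Rescaling the privacy parameters changes only constants. Set
$$k=\Big\lceil\frac{2\log1/\delta}\varepsilon\Big\rceil+2,\qquad B=2000D,\qquad s=\frac{D^2\log B}\varepsilon,\qquad T=s\log\frac{4D^3B}\delta.$$

For $S\subseteq[n]$, let $M_S=\sum_{i\in S}y_iy_i^T$. Call a set $S$ of size at least $n-2k$ *resilient* if $M_S\succ0$ and $M_S\preceq B\cdot M_{S_0}$ for all $S_0\subseteq S$ with $|S_0|\ge n-2k$.

> **Algorithm 3: Crude Preconditioner**
>
> 1. Find a largest resilient set $S$ by exhaustive search. Set $\texttt{SCORE}=\min\{k,n-|S|\}$, or $\texttt{SCORE}=k$ if there is none.
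> 2. If $\texttt{SCORE}=k$ or $\texttt{SCORE}+\mathrm{Laplace}(1/\varepsilon)>k/2$, return $\texttt{FAIL}$.
> 3. Write $M_S=GG^T$, where $G$ is lower triangular with positive diagonal.
> 4. Draw a lower triangular matrix $H$ with entries $H_{lj}=g_{lj}\exp(3lT+\chi_{lj})$ for $l\ge j$. Here $g_{lj}\sim\mathrm{Uniform}[1,2]$ and $\chi_{lj}\sim\mathrm{Laplace}(s)$ are independent.
> 5. Return $W=GH$.

With probability at least $1-\delta$, we have $|\chi_{lj}|\le T$ for all $l,j$.

**Privacy.** Let $y,y'$ differ in row $i$. If $S$ is resilient for $y$ and $|S|>n-k$, then $S\setminus\{i\}$ is resilient for $y'$. So the score has sensitivity 1. If either score equals $k$, then both runs fail with probability at least $1-\delta$, and we are done.

Otherwise, the test in step 2 is $(\varepsilon,0)$-indistinguishable on the two inputs. Let $S,S'$ be the chosen sets. The set $(S\cap S')\setminus\{i\}$ has size at least $n-2k$, and the two inputs agree on it. By resilience, $GG^T$ and $G'G'^T$ are within a factor $B$ of each other in the semidefinite order.

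Thus $U=G^{-1}G'$ is lower triangular, with $|U_{lj}|\le\sqrt B$ and $U_{ll}\ge1/\sqrt B$. Since $G'H=G(UH)$, it suffices to compare $UH$ with $H$. Write $U=\Lambda N$, where $\Lambda$ is diagonal and $N$ has unit diagonal. The entries of $N$ are at most $B$ in absolute value.

- *The effect of $N$.* Condition on $\chi$, with all $|\chi_{lj}|\le T$. Then $H$ is uniform on a box whose side in coordinate $(l,j)$ is at least $e^{(3l-1)T}$. The map $H\mapsto NH$ preserves volume, and it moves that coordinate by at most $2DBe^{(3l-2)T}$. So $NH$ leaves the box with probability at most $4D^3Be^{-T}\le\delta$. Removing the conditioning, $NH$ and $H$ are within total variation distance $2\delta$.
- *The effect of $\Lambda$.* Multiplying $H$ by $\Lambda$ shifts $\chi$ by a vector of $\ell_1$ norm at most $D^2\log B$. So $\Lambda H$ and $H$ are $(\varepsilon,0)$-indistinguishable.

Together, these show that $UH$ and $H$ are $(\varepsilon,6\delta)$-indistinguishable. Composing with the test proves privacy.

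**Accuracy.** The vector $y$ is an invertible linear image of $(1,\Sigma^{-1/2}(x-\mu))$, which satisfies the hypotheses of Claim 22. Our bound on $n$ gives $2k\le n/(10T_K)$. So with probability at least $0.99$, the set $[n]$ is resilient and
$$\frac n{10}M\preceq GG^T\preceq200nD\cdot M.$$
The score is then zero, and the test passes with probability at least $1-\delta$.

When all $|\chi_{lj}|\le T$, we have $\|H\|_2\le2De^{(3D+1)T}$ and $\det H\ge1$. Hence $\|H^{-1}\|_2\le\|H\|_2^{D-1}$. The conclusion holds with
$$\kappa_1=200nD\cdot\big(2De^{(3D+1)T}\big)^{2D}.$$
Since $D$, $1/\varepsilon$, and $\log1/\delta$ are at most $n$, we have $\log\kappa_1\le n^{O(1)}$. ∎

## Appendix A. Preliminaries

### A.1 Notation and Elementary Facts

The symbols $\gtrsim$ and $\lesssim$ hide absolute constants. In a hypothesis, $\gtrsim$ means that the constant is sufficiently large. The notation $\tilde O$ hides powers of logarithms of $n,d,K,1/\alpha,1/\varepsilon,1/\delta$, and $\log\kappa$. Logarithms are natural unless marked, and $\log^*$ is the iterated logarithm.

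We write $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$. Running times count real arithmetic, elementary functions, and scalar random draws at unit cost. An estimator that fails or would divide by zero returns zero.

**Fact A.1.** *Let $x$ have mean $\mu$ and covariance $\Sigma\succ0$, and let $M=\mathbb E(1,x)(1,x)^T$. Then*
$$\|(a,b)-(1,\mu)\|_M^2=(a-1)^2+\|b-a\mu\|_\Sigma^2.$$
*In particular, if $\|(a,b)-(1,\mu)\|_M\le r\le1/2$, then $\|b/a-\mu\|_\Sigma\le2r$.*

This follows from the factorization $M=L\,\mathrm{diag}(1,\Sigma)\,L^T$, where $L=\begin{pmatrix}1&0\\\mu&I\end{pmatrix}$.

**Fact A.2.** *Let $x=u+Bg$, where $u$ is a random vector with $\|u\|_2\le1$, $B$ is a random bit, and $g$ is a centered Gaussian with covariance at most $I$. If $\mathrm{Cov}(x)\succeq(\eta/2)I$, then the law of every invertible affine image of $x$ lies in $\mathcal S_{9/\sqrt\eta}$.*

Indeed, for unit $v$, the $\psi_2$ norm of $\langle x,v\rangle$ is at most $(\log2)^{-1/2}+(8/3)^{1/2}<3$. Centering at most doubles it, and $6\sqrt2<9$. The class $\mathcal S_K$ is closed under invertible affine maps.

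### A.2 Differential Privacy and Ramsey's Theorem

**Fact A.3 (Group Privacy).** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, and let $x,x'$ differ in at most $k$ rows, for an integer $k\ge0$. Then*
$$e^{-\varepsilon k}\Pr[\mathcal A(x')\in E]-k\delta\le\Pr[\mathcal A(x)\in E]\le e^{\varepsilon k}\Pr[\mathcal A(x')\in E]+ke^{\varepsilon(k-1)}\delta.$$

**Fact A.4 (Balle, Barthe, and Gaboardi, 2018).** *Running a $(1,\delta)$-DP algorithm on $m$ of $n$ rows, sampled uniformly without replacement, is $\big(\log(1+(e-1)m/n),\ \delta m/n\big)$-DP.*

**Fact A.5 (Erdős and Rado, 1952).** *For all $t,q\ge2$ and $h>t$, there is an $N$ with $\log^*N=O(t+\log^*(qh))$ that has the following property. Every $q$-coloring of the $t$-subsets of $[N]$ has a set of size $h$ whose $t$-subsets all receive the same color.*

The next claim is a variant of a coupling lemma of Karwa and Vadhan (2018). We prove it in Appendix B.

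**Claim A.6.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, and write $\mathcal A_P$ for the law of its output on $n$ samples from $P$. If $P=(1-p)P_0+pQ$, then*
$$\mathcal A_P(E)\le e^{2\varepsilon np}\big(\mathcal A_{P_0}(E)+np\delta\big).$$
*If also $P'=(1-p)P_0+pQ'$ and $\varepsilon np\le1/3$, then $\mathcal A_P$ and $\mathcal A_{P'}$ are $(1,5np\delta)$-indistinguishable.*

### A.3 Concentration Inequalities

See Vershynin (2018) for both facts.

**Fact A.7 (Symmetrization and Contraction).** *Let $y_1,\dots,y_m\in\mathbb R^D$ be i.i.d. with $\mathbb E\,yy^T=I$, and let $\phi$ be 1-Lipschitz. With independent uniform signs $\epsilon_i$,*
$$\mathbb E\sup_{\|v\|_2=1}\sum_i\big(\phi(\langle v,y_i\rangle)-\mathbb E\phi(\langle v,y_i\rangle)\big)\le2\,\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|_2\le2\sqrt{mD}.$$

**Fact A.8.** *For $n$ samples from $P\in\mathcal S_K$, with probability at least $0.99$ we have $\max_i\|x_i-\mu\|_\Sigma^2\lesssim K^2(d+\log n)$.*

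## Appendix B. Deferred Proofs

*Proof of Claim 15.* Multiply by $A^{-1/2}$ and rotate. The two distributions then differ in one independent coordinate, where they are $\mathcal N(c\beta,1+\beta^2)$ and $\mathcal N(0,1)$, with $\beta=\|u\|_A$. Since $\|u\|_{A+uu^T}^2=\beta^2/(1+\beta^2)$, we have $\beta^2\le2c_0/\log(1/\delta)$.

The log-likelihood ratio at $x$ is at most $\beta^2x^2/2+\beta|x|+\beta^2$ in absolute value. Under either distribution, $|x|\lesssim\sqrt{\log1/\delta}$ with probability at least $1-\delta/6$. For small enough $c_0$, the log-likelihood ratio then lies in $[-1/4,1/4]$. ∎

*Proof of Claim 19.* The normalizing constant $C=\int e^{-\cosh z}dz$ is at least $2e^{-\cosh1}>0.4$. Item 1 follows from
$$\int_u^\infty e^{-\cosh z}\,dz\le\int_u^\infty e^ze^{-e^z/2}\,dz=2e^{-e^u/2}.$$

For item 2, write
$$(\lambda+1)\cosh z-\lambda\cosh(z+u)=\tfrac12(c_+e^z+c_-e^{-z}),\qquad c_\pm=\lambda+1-\lambda e^{\pm u}.$$
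The product $\rho^2=c_+c_-$ equals $1-2\lambda(\lambda+1)(\cosh u-1)$, which lies in $[1-2.1\lambda^2u^2,\,1]$. One of $c_\pm$ is at least 1, so both are positive. The expression therefore equals $\rho\cosh(z-z_0)$ for some $z_0$, and the expectation is $C^{-1}\int e^{-\rho\cosh z}dz$.

By convexity, $\cosh(\rho z)\le\rho\cosh z+1-\rho$. So the expectation is at most $e^{1-\rho}/\rho\le\rho^{-2}\le e^{3\lambda^2u^2}$. ∎

*Proof of Claim 22.* By Markov's inequality, $\sum_i\|y_i\|_2^2\le200nD$ with probability at least $0.995$. This gives the upper bound.

For unit $v$, let $\Psi(v)=\sum_i\min\{\langle y_i,v\rangle^2,T_K\}$. We have
$$\mathbb E\big(\langle y,v\rangle^2-T_K\big)_+\le\int_{T_K}^\infty2e^{-u/(9K^2)}\,du=\frac12.$$
So $\mathbb E\Psi(v)\ge n/2$, and a Chernoff bound gives $\Pr[\Psi(v)\le n/4]\le e^{-n/(16T_K)}$.

Take a net of the sphere with radius $1/(8000D)$ and size at most $(24000D)^D$. With probability at least $0.995$, we have $\Psi\ge n/4$ on the net. On the event of the first paragraph, $\Psi$ is $400nD$-Lipschitz, so $\Psi\ge n/5$ on the whole sphere. Deleting at most $n/(10T_K)$ points lowers $\Psi$ by at most $n/10$. ∎

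*Proof of Claim A.6.* Draw $n$ samples from $P_0$. Replace each one, independently with probability $p$, by a draw from $Q$. The number $U\sim\mathrm{Binomial}(n,p)$ of replacements is independent of the original sample. We have
$$\mathbb Ee^{\varepsilon U}\le e^{2\varepsilon np},\qquad\mathbb E\,Ue^{\varepsilon(U-1)}\le np\,e^{2\varepsilon np},\qquad\mathbb Ee^{-\varepsilon U}\ge e^{-\varepsilon np}.$$
Averaging Fact A.3 gives the first statement. Applied to $P'$, it also gives $\mathcal A_{P_0}(E)\le e^{\varepsilon np}(\mathcal A_{P'}(E)+np\delta)$. Chaining the two inequalities and using $e+e^{2/3}<5$ gives the second statement. ∎
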